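# How Many Features Make the Weights Positive: the Probabilistic Perron-Frobenius Theorem without Independent Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

The $Q-\alpha$ method of Wolf and Shashua weights $n$ features, measured on $q$ samples, by the leading eigenvector of a matrix $G$. This matrix is built from the features and from an orthonormal frame $Q$ with one column for each of $k$ clusters. Their probabilistic Perron-Frobenius theorem gives positive weights with probability at least $1-\epsilon$ once $n$ exceeds some $n_0$, provided that the entries of $G$ are treated as independent.

We determine $n_0$ for the actual matrix $G$, when the features are independent uniform unit vectors and $Q$ is independent of them. For one or two clusters the conclusion of the theorem fails: with $q>k$ fixed, the probability of positivity tends to zero for $k=1$, and to an explicit constant, exponentially small in $q$, for $k=2$. For fixed $k\ge3$ and $q\to\infty$, $n_0$ has order $q^{k/(k-2)}$, and we find the constant. We also find $n_0$ up to a factor $1+o(1)$ when $k\to\infty$ and $k\le q^{1-c}$. The obstruction to positivity changes at $k\approx1.59\log q$, from rare features nearly orthogonal to $Q$ to rare features unusually well aligned with it.

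## 1. Introduction

A vector of feature weights is useful for ranking or rescaling features only if its entries share a sign. The $Q-\alpha$ method (Wolf and Shashua, 2005) does not enforce this. Given unit feature vectors $m_1,\dots,m_n\in R^q$ and a $q\times k$ matrix $Q$ with orthonormal columns, it takes the weight vector $\alpha$ to be the leading eigenvector of

$$G_{ij}=(m_i^\top m_j)\,m_i^\top QQ^\top m_j. \tag{1}$$

It then updates $Q$ and repeats. Since $G$ can have negative entries, the classical Perron-Frobenius theorem does not apply.

Wolf and Shashua explain the positivity of $\alpha$ in two steps. For uniformly random $Q$ and features, the entries of $G$ have positive mean. A symmetric matrix with i.i.d. Gaussian or bounded entries of positive mean has a positive leading eigenvector, with probability at least $1-\epsilon$, for all $n$ beyond some $n_0$ (their Theorem 10). They point out that the entries of $G$ are dependent and that this gap is difficult to close. They also leave the size of $n_0$ open.

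The independent case is now well understood. For Gaussian entries of mean $\mu$ and variance $s^2$, Abbe et al. (2020) obtain positivity once $n\mu^2/s^2\ge(2+\eta)\log n$, and the constant $2$ is optimal. Bizeul and Najim (2019) find the analogous threshold for random linear systems. The general theorem of Abbe et al. requires each row and its column to be independent of the remaining entries, which excludes (1).

Dependent matrices resembling (1) have been studied with other aims. Abou Assaly and Benigni (2025) find the eigenvalue distribution of a Hadamard product of independent Gram matrices. Work on spectral initialization (Lu and Li, 2020; Kovačević et al., 2025) gives limiting eigenvalues and overlaps for weighted covariance matrices. Such averaged quantities do not decide whether all $n$ coordinates are positive.

In this paper we keep the random features and the random $Q$, and study (1) itself. The following table gives $n_0$ as $q\to\infty$ with $\epsilon$ fixed. Each finite entry is both an upper and a lower bound, up to a factor $1+o(1)$.

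| Number of clusters | $n_0$ |
|---|---|
| $k=1,2$ | $\infty$ |
| $k\ge3$ fixed | $C(k,\epsilon)\,q^{k/(k-2)}$, with $C$ explicit |
| $1\ll k\ll\log q$ | $q^{k/(k-2)}$ |
| $k\sim\kappa\log q$ | $\delta q$, where $\min\{\log(1+\delta),\ \delta-\log(1+\delta)\}=2/\kappa$ |
| $\log q\ll k\le q^{1-c}$ | $q\sqrt{2\log(q^2/k)/k}$ |

In this range the off-diagonal entries of $G$ have mean $k/q^2$ and variance asymptotic to $k/q^3$. The independent model therefore predicts $n_0\approx2(q/k)\log(q/k)$. *This prediction is too small in every row of the table, and by an unbounded factor in every row but the fourth.*

We use the leave-one-out idea of Zhong and Boumal (2018) and Abbe et al. (2020). Here it reduces the sign of each weight exactly to membership in a cone, whose measure is a Student tail with $k$ degrees of freedom.

## 2. The Random Feature Model

**Definition 1 (Random Features)** *Let $1\le k<q$. The vectors $m_1,\dots,m_n$ are independent and uniform on the unit sphere of $R^q$, the frame $Q$ is independent of them, and $G$ is given by (1).*

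If the features and $Q$ are drawn inside the hyperplane of centered vectors, replace $q$ by $q-1$ throughout.

**Definition 2 (Positivity Threshold)** *Let $\Pi=\Pi(n,k,q)$ be the probability that $G$ has a leading eigenvector with all entries positive. For $0<\epsilon<1$, let $n_0(k,q,\epsilon)$ be the least non-negative integer such that $\Pi\ge1-\epsilon$ for all $n>n_0$. If there is none, $n_0=\infty$.*

By rotation invariance we may take $Q$ to span the first $k$ coordinates. Put $p=q-k$ and $\delta=n/q$. Split a feature as $m=(x,y)\in R^k\times R^p$, and write

$$r=\|x\|^2,\qquad \rho=qr/k,\qquad \theta=x/\|x\|,\qquad \omega=y/\|y\|.$$

The variables $r,\theta,\omega$ are independent, $\mathbb E\rho=1$, and

$$G_{ij}=(x_i^\top x_j)^2+(x_i^\top x_j)(y_i^\top y_j).$$

We orient the unit leading eigenvector $\alpha$ so that $\sum_i\alpha_ir_i\ge0$, and let $N$ be the number of indices with $\alpha_i\le0$. The abbreviation "w.h.p." means with probability tending to one. Logarithms are natural.

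### 2.1 The Sign of a Single Weight

Let $G^{(i)}$ be $G$ with row and column $i$ deleted. We pad its eigenvectors with a zero in position $i$. For $u\in R^n$ define

$$a_i(u)=\sum_{j\ne i}u_j(\theta_i^\top x_j)^2,\qquad b_i(u)=\sum_{j\ne i}u_j(\theta_i^\top x_j)y_j.$$

Set $v_i=b_i(u)/a_i(u)$, where $u$ is the leading eigenvector of $G^{(i)}$. If the eigenvalue is multiple or the denominator vanishes, set $v_i=0$. For $v\in R^p$ define the cone

$$\mathcal C(v)=\{(x,y):\ \|x\|+y^\top v\le0\}.$$

The vector $v_i$ is independent of $(r_i,\omega_i)$, while membership of $m_i$ in a given cone depends only on $(r_i,\omega_i)$.

**Lemma 3 (Sign Rule)** *Suppose the leading eigenvalues of $G$ and $G^{(i)}$ are simple, and their eigenvectors $\alpha,u$ satisfy $\alpha^\top u>0$ and $a_i(u)>0$. Then $\alpha_i\le0$ if and only if $m_i\in\mathcal C(v_i)$.*

**Proof:** Call the eigenvalues $\lambda\ge\lambda'$. Evaluating $\alpha^\top Gu$ in two ways gives
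$$(\lambda-\lambda')\,\alpha^\top u=\alpha_i(Gu)_i.$$
If $\lambda>\lambda'$, then $\alpha_i$ and $(Gu)_i$ have the same strict sign. If $\lambda=\lambda'$, then $u$ is a leading eigenvector of $G$, and both vanish. Finally, $(Gu)_i=a_i(u)\|x_i\|(\|x_i\|+y_i^\top v_i)$. □

Let $\gamma_k=\Gamma(\frac{k+1}2)\big/\big(k\sqrt\pi\,\Gamma(\frac k2)\big)$. Then $\gamma_1=1/\pi$, $\gamma_2=1/4$, and $\gamma_k\ge c/\sqrt k$.

**Lemma 4 (Cones)** *Let $m$ be uniform on the sphere.*

*(a) $P(m\in\mathcal C(v))=\Psi(\|v\|)$, where $\Psi$ depends only on $k$ and*
$$\gamma_k(1+t^{-2})^{-k/2}\le\Psi(t)\le(1+t^{-2})^{-k/2}.$$
*For fixed $k$, $\Psi(t)\sim\gamma_kt^k$ as $t\to0$.*

*(b) $P(m\in\mathcal C(v)\triangle\mathcal C(v'))\le C_k\|v-v'\|(\|v\|+\|v'\|)^{k-1}$.*

*(c) If $\|w\|=1$, $t>0$, $0<\xi\le\beta/2$ and $\|v-(1+\beta)tw\|\le\xi t$, then*
$$P(m\in\mathcal C(tw)\setminus\mathcal C(v))\le(2\xi/\beta)\Psi(t).$$

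**Proof:** See Appendix A.

## 3. Positivity of $\alpha$ for a Fixed Number of Clusters

We first describe the mechanism informally. With infinitely many features, the weight of $m$ would be proportional to $\|x\|^2$. This function is non-negative, but it vanishes on a subspace of codimension $k$. Sampling error opens that subspace into a cone of aperture about $\delta^{-1/2}$, which catches about $n\delta^{-k/2}$ features. As $n$ grows, this number decays only if $k>2$.

To state the results, put

$$\sigma_k^2=\frac{(k+2)(k+4)}{(k+1)^2},\qquad \sigma^2=\sigma_k^2\,\frac{q(q+2)}{(q+4)(q+6)}.$$

**Theorem 5 (Three Clusters Are Necessary and Sufficient)** *In the model of Definition 1, fix $k<q$ and let $n\to\infty$.*

*(a) If $k=1$, then $\Pi\to0$, and $N/\sqrt n$ converges in distribution to $(\sigma/\pi)\chi_{q-1}$.*

*(b) If $k=2$, then*
$$\Pi\to\left(1+\frac{2q(q+2)}{3(q+4)(q+6)}\right)^{-(q-2)}.$$

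*(c) If $k\ge3$, then $\Pi\to1$.*

For example, with two clusters and $27$ samples the limit is about $3\cdot10^{-5}$.

**Theorem 6 (Number of Features)** *In the same model, fix $k\ge1$ and $c>0$. If $q\to\infty$ and $n\ge q^{1+c}$, then*
$$\Pi=\exp\left(-\gamma_k\sigma_k^k\,q^{k/2}n^{1-k/2}\right)+o(1).$$
*Consequently, for fixed $k\ge3$ and $\epsilon$,*
$$n_0\sim\left(\frac{\gamma_k\sigma_k^k}{-\log(1-\epsilon)}\right)^{2/(k-2)}q^{k/(k-2)}.$$

**Proof of Theorems 5 and 6:** See Appendix B.

With three clusters, an even chance of positivity thus takes about $0.98\,q^3$ features.

Definition 1 describes the first iteration of the algorithm from a random start. For $k=1$ we can follow it further. The power-embedded method computes $\alpha^{(t)}$ from $Q^{(t-1)}$ through (1), and obtains $Q^{(t)}$ by normalizing $\sum_i\alpha_i^{(t)}m_im_i^\top Q^{(t-1)}$.

**Proposition 7 (Persistence)** *Let $k=1$, fix $q\ge2$, and let $Q^{(0)}$ and the features be as in Definition 1. If $t_n=o(\sqrt n)$, then w.h.p. each of $\alpha^{(1)},\dots,\alpha^{(t_n)}$ has entries of both signs.*

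**Proof:** See Appendix B.

## 4. Positivity of $\alpha$ for a Growing Number of Clusters

As $k$ grows the cones lose mass, and a second obstruction takes over. Let $\boldsymbol\rho=(\rho_1,\dots,\rho_n)^\top$ and $D=diag(\boldsymbol\rho)$, and define $\Xi$ by

$$H:=\frac qkG=D+\frac1q\boldsymbol\rho\boldsymbol\rho^\top+\Xi. \tag{2}$$

We will show that $\Xi$ is small. The other two terms favor different vectors. The constant vector has Rayleigh quotient about $1+\delta$, while the best coordinate vector has quotient $\max_i\rho_i$. When the latter is larger, most weights inherit their signs from a few noisy columns of $H$. That a single large observation can capture a leading eigenvector is familiar from phase retrieval (Chen and Candès, 2017).

For $0<\kappa<\infty$ define $\delta_1,\delta_2>0$ by

$$\log(1+\delta_1)=2/\kappa,\qquad \delta_2-\log(1+\delta_2)=2/\kappa.$$

These agree when their common value is the positive root $2.512\ldots$ of $\delta=2\log(1+\delta)$. This happens at $\kappa_*=1.591\ldots$, and $\delta_1>\delta_2$ exactly when $\kappa<\kappa_*$.

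**Theorem 8 (Sharp Threshold)** *In the model of Definition 1, let $k,q\to\infty$ with $k\le q^{1-c_0}$ for a fixed $c_0>0$, and with $k/\log q\to\kappa\in[0,\infty]$. Put*
$$\delta_*=\begin{cases}q^{2/(k-2)},&\kappa=0,\\ \max(\delta_1,\delta_2),&0<\kappa<\infty,\\ \sqrt{2\log(q^2/k)/k},&\kappa=\infty.\end{cases}$$
*For every sufficiently small fixed $\eta>0$ the following hold.*

*(a) Along every sequence with $n\ge(1+\eta)q\delta_*$, we have $\Pi\to1$.*

*(b) If $n\sim(1-\eta)q\delta_*$ and $\kappa<\kappa_*$, then $\Pi\to0$, although $\|\alpha-\mathbf 1/\sqrt n\|\to0$ in probability.*

*(c) If $n\sim(1-\eta)q\delta_*$ and $\kappa\ge\kappa_*$, then w.h.p. every leading eigenvector has at least $cn$ entries of each sign, for a constant $c>0$.*

*In particular, $n_0\sim q\delta_*$ for every fixed $\epsilon$.*

**Proof:** See Appendix C.

## 5. Conclusions

In the random feature model with $k<q$, the probabilistic Perron-Frobenius theorem extends to the actual matrix $G$ exactly when there are at least three clusters. For $k\le q^{1-c}$, the number of features it needs is set by the two tails of $\|Q^\top m\|^2$. The lower tail is decisive below $\kappa_*\log q$ clusters, and the upper tail above.

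These results are consistent with positive weights being observed at convergence. Suppose the columns $q_l$ of $Q$ are eigenvectors of $\sum_i\alpha_im_im_i^\top$ with eigenvalues $\mu_l\ge0$. Then $G\alpha=\lambda\alpha$ reads $\lambda\alpha_i=\sum_l\mu_l(m_i^\top q_l)^2\ge0$. Our lower bounds show that for one or two clusters, an explanation of positivity on random data has to use the dependence of $Q$ on the data.

We have not treated $k=q^{1-o(1)}$. Theorem 8 locates the last failure of positivity, and does not describe every smaller $n$.

## Appendix A. Preliminaries

We use four standard tools.

**(T1) The sphere.** Write $m=g/\|g\|$ with $g$ standard Gaussian. Then $k\rho$ is the conditional expectation, given $m$, of a $\chi_k^2$ variable. By Jensen's inequality, each moment of $\rho$ is bounded uniformly in $k,q$, and $\mathbb E(\rho-1)^4=O(k^{-2})$. Likewise, with $\mathcal I(t)=(t-\log(1+t))/2$,
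$$P(\rho\ge1+t)\le e^{-k\mathcal I(t)},\qquad \mathbb E\max_i\rho_i\le C\Big(1+\frac{\log n}k\Big).$$
For unit $w$, $P(|m^\top w|\ge t)\le2e^{-qt^2/2}$. For $\ell\ge2$, the $L^\ell$ norm of a quadratic form in $g$ is at most $\ell-1$ times its $L^2$ norm (hypercontractivity; Janson, 1997). The same holds in $m$, since $\|g\|$ is independent of $m$.

**(T2) Rudelson's inequality** (Rudelson, 1999, with symmetrization). For independent $z_i\in R^d$, let $A=\sum_iz_iz_i^\top$ and $\nu=\log(2d)\,\mathbb E\max_i\|z_i\|^2$. Then $\mathbb E\|A-\mathbb EA\|\le C(\sqrt{\nu\|\mathbb EA\|}+\nu)$.

**(T3) Gram matrices** (Vershynin, 2012, Theorems 5.39 and 5.58, integrated). The Gram matrix $\Omega$ of $n'$ independent uniform unit vectors in $R^p$ satisfies, for $\ell\ge1$,
$$(\mathbb E\|\Omega-I\|^\ell)^{1/\ell}\le C\Big(\sqrt{(n'+\ell)/p}+(n'+\ell)/p\Big).$$

**(T4) VC classes.** For $n$ i.i.d. points and a class of VC dimension $d$, the largest deviation of frequency from probability has expectation at most $C\sqrt{d/n}$ (Vershynin, 2018, Section 8.3). For fixed $d$, w.h.p. every set in the class with probability at least $C_d(\log n)/n$ contains a point (Haussler and Welzl, 1987).

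**The dual operator.** Consider pairs $Z=(B,W)$, with $B$ a symmetric $k\times k$ matrix and $W$ a $p\times k$ matrix, under the Frobenius inner product. Let $\phi(m)=(xx^\top,yx^\top)$ and $\phi_i=\phi(m_i)$. Then $G_{ij}=\langle\phi_i,\phi_j\rangle$. The fourth moments of the sphere give

$$\mathbb E\langle\phi(m),Z\rangle^2=\frac{(tr\,B)^2+2\|B\|_F^2+\|W\|_F^2}{q(q+2)}. \tag{3}$$

Let $S=\frac{q(q+2)}n\sum_i\phi_i\otimes\phi_i$, and let $S^{(i)}$ omit the $i$th term. By (3), $\bar S=\mathbb ES$ has eigenvalue $k+2$ on $J=(I,0)$, eigenvalue $2$ on traceless $B$, and eigenvalue $1$ on the $W$ block.

A leading eigenvector $Z$ of $S$ gives the leading eigenvector $\alpha_j\propto\langle\phi_j,Z\rangle$ of $G$, and $\sum_j\alpha_j\phi_j$ is a positive multiple of $Z$. In the same way, a leading eigenvector $Z^{(i)}=(B,W)$ of $S^{(i)}$ corresponds to $u$. The two inequalities in Lemma 3 become $\langle Z,Z^{(i)}\rangle>0$ and $\theta_i^\top B\theta_i>0$, and

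$$v_i=W\theta_i/(\theta_i^\top B\theta_i). \tag{4}$$

**Proof of Lemma 4:** Cones are scale invariant, so we may take $(x,y)$ standard Gaussian.

(a) We have $\Psi(t)=P(\|x\|\le tg)$ for an independent standard normal $g$. Hence $\Psi(t)\le\mathbb Ee^{-\|x\|^2/2t^2}=(1+t^{-2})^{-k/2}$. The event is a cap in the direction of $(x,g)\in R^{k+1}$, so
$$\Psi(t)=k\gamma_k\int_0^{\arctan t}\sin^{k-1}\varphi\,d\varphi.$$
This gives the asymptotics. Inserting a factor $\cos\varphi$ gives the lower bound.

(b) The density of $\|x\|$ at $s$ is at most $C_ks^{k-1}$. The probability is therefore at most $C_k\mathbb E|(-y^\top v)_+^k-(-y^\top v')_+^k|$. Apply the mean value theorem and Cauchy-Schwarz.

(c) Write $v=t((1+\beta)w+d)$ with $\|d\|\le\xi$, and put $g=-y^\top w$. On the event in question, $g\ge\|x\|/t$ and $y^\top d>\beta g$. Also $y^\top d\le\xi g+\xi|g'|$ for a standard normal $g'$ independent of $(x,g)$. Thus $|g'|>\beta g/(2\xi)$.

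Given $\|x\|\le tg$, the density of $g$ is the half-normal density times an increasing function, so $g$ stochastically dominates a half-normal variable. The conditional probability is at most $\frac2\pi\arctan(2\xi/\beta)$. □

## Appendix B. A Fixed Number of Clusters

**Proof of Theorems 5 and 6:** In both settings $k$ is fixed, $n\to\infty$, and $\delta\ge n^{c'}$ for some $c'>0$. Constants may depend on $k$.

*Step 1: the axes of the cones.* Since $\|\phi_i\|^2=r_i$, (T1) and (T2) give
$$\|S-\bar S\|=O_P(\delta^{-1/2}\log n),\qquad \max_i\|S-S^{(i)}\|=O_P(\delta^{-1}\log n)=o_P(\delta^{-1/2}).$$
The spectral gap of $\bar S$ is at least $k$. So w.h.p. all the leading eigenvalues are simple, Lemma 3 applies to every $i$, and $\Pi=P(N=0)+o(1)$.

Normalize $Z=J+F$ with $F\perp J$, and similarly $Z^{(i)}$. The gap gives $\max_i\|Z^{(i)}-Z\|=o_P(\delta^{-1/2})$. Let $P_\perp$ project onto $J^\perp$. The eigenvalue equation gives
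$$(\lambda-P_\perp SP_\perp)F=P_\perp(S-\bar S)J,\qquad \lambda=k+2+o_P(1).$$
The right side has mean square norm at most $q^2(q+2)^2\,\mathbb Er^3/n=O(1/\delta)$. Therefore
$$F=(k+2-\bar S)^{-1}P_\perp(S-\bar S)J+o_P(\delta^{-1/2}),$$
with the inverse taken on $J^\perp$. The $W$ block of the main term is
$$V_0=\frac{q(q+2)}{(k+1)n}\sum_jr_jy_jx_j^\top.$$

Let $\tau=1/\log n$ and $T=\{j:\rho_j\le\tau\}$. Let $V$ be the same sum restricted to $j\notin T$, and let $V^{(i)}$ omit $j=i$ as well. The terms are independent and centered, so $\mathbb E\|V-V_0\|_F^2=O(\tau^3/\delta)$. The largest single term is $o_P(\delta^{-1/2})$. By (4),

$$\|V\|=O_P(\delta^{-1/2}),\qquad \max_i\|v_i-V^{(i)}\theta_i\|=o_P(\delta^{-1/2}). \tag{5}$$

*Step 2: decoupling.* Put $\Lambda_0=n\delta^{-k/2}$ and $N'=\#\{i\in T:m_i\in\mathcal C(V\theta_i)\}$. Fix $K,\xi>0$. If $\|v\|\le K\delta^{-1/2}$, then (T1) gives

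$$P(m\in\mathcal C(v),\ \rho>\tau)\le P\big(|y^\top v|\ge\sqrt{\tau/q}\big)\le2e^{-\tau\delta/2K^2}=o(\delta^{-k/2}). \tag{6}$$

Call $i$ regular if $\|v_i\|\le K\delta^{-1/2}$ and $\|v_i-V^{(i)}\theta_i\|\le\xi\delta^{-1/2}$. Regularity is independent of $(r_i,\omega_i)$, and $V^{(i)}=V$ for $i\in T$. Consider the regular indices for which exactly one of the following holds: $m_i\in\mathcal C(v_i)$, or $i$ is counted in $N'$. By (6) and Lemma 4(b), their expected number is at most
$$\big(C\xi(2K+\xi)^{k-1}+o(1)\big)\Lambda_0.$$
By (5), all indices are regular with limiting probability arbitrarily close to one when $K$ is large, whatever $\xi$ is. Letting $\xi\to0$ and then $K\to\infty$ gives $N-N'=o_P(\Lambda_0)$.

*Step 3: counting.* Condition on $T$ and on the features outside it. This fixes $V$, and the features in $T$ are i.i.d. with the law of $m$ given $\rho\le\tau$. So $N'$ is conditionally binomial.

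The Gaussian representation gives $P(\rho\le\tau)\ge c\tau^{k/2}$, hence $|T|=(1+o_P(1))nP(\rho\le\tau)$. By (6) and Lemma 4(a), the success probability is $o_P(1)$ and the conditional mean is $\Lambda+o_P(\Lambda_0)$, where
$$\Lambda=\gamma_kn\,\mathbb E_\theta\|V_0\theta\|^k=O_P(\Lambda_0).$$
If $\Lambda_0$ is bounded, then $N=N'$ w.h.p., and Poisson approximation gives $\Pi=\mathbb Ee^{-\Lambda}+o(1)$. If $\Lambda_0\to\infty$, Chebyshev's inequality gives $N=\Lambda+o_P(\Lambda_0)$. By passing to subsequences, these two cases suffice.

*Step 4: the limit of $\Lambda$.* Since $r$ has the Beta$(k/2,p/2)$ law, the entries of $ryx^\top$ are uncorrelated with variance
$$\frac{\mathbb E\,r^3(1-r)}{kp}=\frac{(k+2)(k+4)}{q(q+2)(q+4)(q+6)}.$$
For fixed $q$, the matrix $\sqrt n\,V_0$ therefore converges in distribution to one with i.i.d. $N(0,\sigma^2)$ entries.

- For $k=1$, $\Lambda/\sqrt n$ converges in distribution to $\sigma\chi_p/\pi$.
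- For $k=2$, $\Lambda=n\|V_0\|_F^2/8$ converges in distribution to $\sigma^2\chi^2_{2p}/8$, so $\mathbb Ee^{-\Lambda}\to(1+\sigma^2/4)^{-p}$.
- For $k\ge3$, $\Lambda_0\to0$.

This proves Theorem 5.

Now let $q\to\infty$. For a fixed unit $\theta$, write $V_0\theta=\sum_jc_j\omega_j$, where the i.i.d. coefficients $c_j$ are independent of the $\omega_j$. We have $\mathbb E\sum c_j^2=\sigma^2p/n$, and $n\delta c_j^2$ has bounded variance. Hence $\delta\sum c_j^2\to\sigma_k^2$ in probability.

Given the $c_j$, the variable $\|V_0\theta\|^2$ has mean $\sum c_j^2$ and variance at most $\frac2p(\sum c_j^2)^2$. By polarization, $\delta V_0^\top V_0\to\sigma_k^2I$ in probability. So $\Lambda=(\gamma_k\sigma_k^k+o_P(1))\Lambda_0$, which gives the formula for $\Pi$ along every admissible sequence. For $k\ge3$, $\Lambda_0$ is a decreasing power of $n$, and the formula for $n_0$ follows. □

**Proof of Proposition 7:** For a unit vector $Q$ let $S(Q)=\frac{q(q+2)}n\sum_i(m_i^\top Q)^2m_im_i^\top$. By the duality in Appendix A, $Q^{(t)}$ is the leading eigenvector of $S(Q^{(t-1)})$, and
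$$\alpha_i^{(t)}\propto(m_i^\top Q^{(t-1)})(m_i^\top Q^{(t)}).$$

Write $S(Q)=I+2QQ^\top+n^{-1/2}X(Q)$. The entries of $X$ are quadratic polynomials with coefficients $O_P(1)$. Uniformly in $Q$, the leading eigenvector is, up to sign,
$$Q+n^{-1/2}U(Q)+O_P(1/n),\qquad U(Q)=\tfrac12(I-QQ^\top)X(Q)Q.$$
The supremum and Lipschitz constant of $U$ are $O_P(1)$. As in Step 4, $\|U(Q^{(0)})\|$ converges in distribution to $\sigma\chi_{q-1}$, which is almost surely positive.

In $o(\sqrt n)$ steps the iterate moves a total distance $o_P(1)$, up to sign. So w.h.p. the angle between consecutive iterates lies in $[n^{-2/3},\pi/2]$ throughout. Each of the two sets on which $(m^\top Q^{(t-1)})(m^\top Q^{(t)})$ has a given strict sign then has measure at least $n^{-2/3}/\pi$. Positivity sets of quadratic forms on $R^q$ have finite VC dimension. By (T4), w.h.p. every one of these sets contains a feature. □

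## Appendix C. A Growing Number of Clusters

### C.1 Reductions

Suppose first that $n\ge q^{40}$. Then $\mathbb E\|S-\bar S\|_F^2\le4q^4/n$ and $\|S-S^{(i)}\|\le2q^2/n$. The unit leading eigenvectors of $S$ and of all the $S^{(i)}$ are therefore within $O_P(n^{-0.45})$ of $J/\sqrt k$. By (4), w.h.p. $\max_i\|v_i\|\le n^{-0.4}$. Lemmas 3 and 4 give $1-\Pi\le n^{1-0.4k}+o(1)\to0$.

From now on $n\le q^{40}$ and $\delta\ge\delta_*/2$. Passing to subsequences, we assume that $\delta$ is bounded or tends to infinity. The definition of $\delta_*$ and (T1) give, in all three cases,

$$k\delta^2\ge c\log q,\qquad \frac{\log q}k\le C\log(2+\delta),\qquad \max_i\rho_i=O_P(\log(2+\delta)). \tag{7}$$

In particular $n\ge\sqrt q$. Also $\|\boldsymbol\rho\|^2=(1+o_P(1))n$.

When $\delta$ is bounded we need the maximum more precisely. Define $\Delta>0$ by $k\mathcal I(\Delta)=\log n$. Then

$$\max_i\rho_i=1+(1+o_P(1))\Delta. \tag{8}$$

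The upper bound follows from (T1) and the convexity of $\mathcal I$. For the lower bound, the large and moderate deviation theorems (Dembo and Zeitouni, 1998, Theorems 2.2.3 and 3.7.1) give $P(\chi_k^2/k\ge1+t)=e^{-(1+o(1))k\mathcal I(t)}$ for bounded $t$ with $kt^2\to\infty$. The Gaussian normalizations $\|g_i\|^2/q$ are uniformly $1+O_P(\sqrt{(\log n)/q})=1+o_P(\Delta)$, and (8) follows.

For $0<\kappa<\infty$ and bounded $\delta$, we have $\Delta\to\delta_2$. For $\kappa=\infty$, we have $\Delta\sim2\sqrt{(\log n)/k}$. This last expression is asymptotic to $\delta_*$ when $\delta$ has the order of $\delta_*$, and its ratio to $\delta$ decreases with $n$.

It follows from these remarks and (7) that in cases (a) and (b) of Theorem 8 there is a constant $c_1>0$ such that

$$\max_i\rho_i\le1+(1-c_1)\delta\quad\text{w.h.p.} \tag{9}$$

In case (c), $\delta$ is bounded and $\delta\sim(1-\eta)\Delta$.

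Finally, put $h_u(m)=\frac qk\langle\phi(m),\sum_ju_j\phi_j\rangle$. Averaging over a fresh uniform $m$, (3) gives

$$\mathbb E_mh_u(m)^2\le\frac{(\boldsymbol\rho^\top u)^2}{q^2}+\frac{2u^\top Hu}{kq}. \tag{10}$$

### C.2 Two Auxiliary Lemmas

The remainder in (2) is $\Xi=-D^2/q+\Xi_1+\Xi_2$. Here $\Xi_1,\Xi_2$ have zero diagonal, and for $i\ne j$,
$$(\Xi_1)_{ij}=\frac{\rho_i\rho_j}q\big(k(\theta_i^\top\theta_j)^2-1\big),\qquad (\Xi_2)_{ij}=\sqrt{\rho_i\rho_j(1-r_i)(1-r_j)}\,(\theta_i^\top\theta_j)(\omega_i^\top\omega_j).$$
Note that

$$\Big\|\sum_ju_jy_jx_j^\top\Big\|_F^2=\frac kq\,u^\top\big(diag(\rho_j(1-r_j))+\Xi_2\big)u. \tag{11}$$

**Lemma 9 (Noise)** *Under (7), $\|\Xi\|$ and $\|\Xi_2\|$ are $o_P(\delta)$, and $\|\Xi\boldsymbol\rho\|^2=O_P(n\delta/k)$.*

**Proof:** The term $D^2/q$ is negligible in both estimates, since $\delta\ge q^{-1/2}$. Given $m_i$ and $\boldsymbol\rho$, the off-diagonal entries in row $i$ of $\Xi_1+\Xi_2$ are independent and centered. Summing their variances gives $\mathbb E\|(\Xi_1+\Xi_2)\boldsymbol\rho\|^2\le Cn^2/(kq)$, which is the last claim.

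For $\Xi_1$, the kernel $f(\theta,\theta')=k(\theta^\top\theta')^2-1$ has bounded fourth moment and satisfies
$$\mathbb E_{\theta'}f(\theta,\theta')f(\theta',\theta'')=\frac2{k+2}f(\theta,\theta'').$$
Its product around four distinct indices thus has mean $8(k-1)/(k+2)^3$. There are $O(n^3)$ other closed walks of length four. Hence $\mathbb E\,tr\,\Xi_1^4\le C\delta^4(k^{-2}+n^{-1})=o(\delta^4)$.

The matrix $\Xi_2$ is the off-diagonal part of the Gram matrix of the vectors $\sqrt{\rho_i(1-r_i)}\,\theta_i\otimes\omega_i$. Each has covariance at most $I/(kp)$. By (T2), $\|\Xi_2\|=O_P(\delta/k+\log^2q)$, which suffices if $\delta\ge\log^3q$.

For $\delta<\log^3q$ we remove the logarithms by comparison with a thinned sample. Let $M$ have zero diagonal and entries $(\theta_i^\top\theta_j)(\omega_i^\top\omega_j)$. For even $\ell$, expand $\mathbb E\,tr\,M^\ell$ over closed walks without loops. Each walk contributes the product of a $\theta$-expectation and an $\omega$-expectation.

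The $\omega$-expectation is non-negative, because every monomial in the coordinates has non-negative mean. If the walk visits $d$ vertices, the $\theta$-expectation is at most $k^{-(d-1)/2}$. To see this, keep the absolute values of the factors on a spanning tree, bound the others by one, and integrate out the leaves in turn.

Let $R$ contain each index independently with probability $k^{-1/2}$, and let $\Omega_R$ be the Gram matrix of $(\omega_i)_{i\in R}$. A walk on $d$ vertices survives with probability $k^{-d/2}$. Therefore
$$\mathbb E\,tr\,M^\ell\le\sqrt k\;\mathbb E\,tr(\Omega_R-I)^\ell\le n\sqrt k\;\mathbb E\|\Omega_R-I\|^\ell.$$
Take $\ell=2\lceil\log q\rceil$. By (7), $n/\sqrt k\ge cq/k\gg\ell$, so the $L^\ell$ norm of $|R|$ is $O(n/\sqrt k)$. Now (T3) gives
$$\|M\|/\delta=O_P\big((k\delta^2)^{-1/4}+k^{-1/2}\big).$$
In the present range, (7) shows that this is $O_P((\log q)^{-1/4})$ and that $\max_i\rho_i=O_P(\log\log q)$. The bound $\|\Xi_2\|\le\|M\|\max_i\rho_i$ finishes the proof. □

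Fix $\tau\in(0,1)$ and let $T=\{j:\rho_j\le\tau\}$. Put $z_{ij}=\sqrt q\,\theta_i^\top x_j$. Let $w_i$ be the unit vector in the direction of
$$\sum_{j\ne i,\ j\notin T}\rho_jz_{ij}y_j,$$
or a fixed unit vector if the sum vanishes. Like $v_i$, it is independent of $(r_i,\omega_i)$.

**Lemma 10 (Axes)** *Under (7) and (9), w.h.p. Lemma 3 applies to every $i$. Moreover, $\|\alpha-\mathbf 1/\sqrt n\|=o_P(1)$ and $\max_i\|\sqrt\delta\,v_i-w_i\|=o_P(1)$.*

**Proof:** All estimates below are uniform in $i$.

*Step 1: the leading eigenvector.* Let $e=\boldsymbol\rho/\|\boldsymbol\rho\|$, $\mu=1+\|\boldsymbol\rho\|^2/q$ and $\zeta^2=(1+\delta)/(k\delta^2)$. By (7), $\zeta\to0$. Lemma 9 and (T1) give
$$\|(H-\mu)e\|=\|(D-I)e+\Xi e\|=O_P(\delta\zeta).$$
By rank-one interlacing and (9),
$$\lambda_2(H)\le\|D\|+\|\Xi\|\le1+(1-c_1+o_P(1))\delta.$$
So the leading eigenvalue is $\lambda=1+\delta+o_P(\delta)$, the gap is w.h.p. at least $c_1\delta/2$, and $\|\alpha-e\|=O_P(\zeta)$. Also $\|e-\mathbf 1/\sqrt n\|=o_P(1)$.

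*Step 2: deleting a feature.* Let a superscript $-i$ set coordinate $i$ to zero. Let $\mathbf h_i$ be column $i$ of $H$ with its diagonal entry set to zero. Then
$$H^{(i)}\alpha^{-i}=\lambda\alpha^{-i}-\alpha_i\mathbf h_i,\qquad \|\mathbf h_i\|\le\rho_i\|\boldsymbol\rho\|/q+\|\Xi\|=o_P(\delta).$$
We have $\alpha_i=o_P(1)$ and $\lambda_2(H^{(i)})\le\lambda_2(H)$. So w.h.p. the leading eigenvalue of $H^{(i)}$ is simple, and the projection $u^{(i)}$ of $\alpha^{-i}$ on its eigenspace satisfies

$$\|u^{(i)}-\alpha^{-i}\|\le|\alpha_i|,\qquad \alpha^\top u^{(i)}=\|u^{(i)}\|^2>0. \tag{12}$$

Put $f^{(i)}=u^{(i)}-e^{-i}$. Since $e_i^2=O_P(n^{-1}\log^2q)$ and $\zeta^2\ge q/(kn)$,
$$\|f^{(i)}\|\le2\|\alpha-e\|+e_i=O_P(\zeta).$$

*Step 3: the main term.* Given $\theta_i$, put $c_j=\rho_jz_{ij}\sqrt{1-r_j}$. Each of the sequences
$$\rho_jz_{ij}^2,\qquad z_{ij}^4,\qquad c_j^2,\qquad c_j^2\mathbf 1_{j\in T}\qquad(j\ne i)$$
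is i.i.d. with bounded moments of every order. The means are, respectively, $1+o(1)$, at most $3$, $1+o(1)$, and $o(1)$. By a twelfth moment bound, each sum is within $n^{2/3}$ of its mean, except with probability $O(n^{-2})$.

For fixed coefficients $d_j$, the $L^\ell$ norm of $\sum_{j\ne l}d_jd_l\,\omega_j^\top\omega_l$ is at most $C_\ell\,p^{-1/2}\sum d_j^2$. This follows by attaching Gaussian radii to the $\omega_j$ and applying Jensen's inequality and (T1). Take $\ell=200$, with $d_j=c_j$ and with $d_j=c_j\mathbf 1_{j\in T}$. Since $n\le q^{40}$, w.h.p. $\|\sum d_j\omega_j\|^2=(1+O(p^{-1/4}))\sum d_j^2$ for all $i$. Hence

$$a_i(e)=(1+o_P(1))\frac{\sqrt n}q,\qquad b_i(e)=\frac{w_i+o_P(1)}{\sqrt q},\qquad \sum_{j\ne i}z_{ij}^4\le4n\ \text{ w.h.p.} \tag{13}$$

By Cauchy-Schwarz, $|a_i(f^{(i)})|\le2\|f^{(i)}\|\sqrt n/q=o_P(\sqrt n/q)$. The lemma will follow from (12) and (13) once we show that $\|b_i(f^{(i)})\|=o_P(q^{-1/2})$.

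*Step 4: the error term when $\delta\to\infty$.* By (7), (11) and Lemma 9,
$$\|b_i(f^{(i)})\|^2\le\frac kq\,o_P(\delta)\,\zeta^2=o_P(1/q).$$

*Step 5: the error term when $\delta$ is bounded.* By (T3), the matrix with columns $y_j$ has norm $O_P(1)$. With (13) this gives
$$\sqrt q\,\|b_i(f)\|\le O_P(1)\Big(\sum_{j\ne i}f_j^2z_{ij}^2\Big)^{1/2}\le O_P(n^{1/4})\|f\|_4.$$
So it suffices to prove that $\|f^{(i)}\|_4=o_P(n^{-1/4})$.

Row $i$ of the eigenvalue equation is $(\lambda-\rho_i)\alpha_i=\mathbf h_i^\top\alpha^{-i}$. By (9), (12) and $\|\mathbf h_i\|=o_P(\delta)$, w.h.p.
$$|\alpha_i|\le C\delta^{-1}|h_{\hat u}(m_i)|,$$
where $\hat u$ is a unit leading eigenvector of $H^{(i)}$, chosen independently of $m_i$.

The event that $\|\boldsymbol\rho^{-i}\|^2\le2n$ and $\|H^{(i)}\|\le C$ is also independent of $m_i$, and w.h.p. it holds for all $i$. On this event (10) is at most $C\delta^2/n$, because $k\delta\to\infty$. By (T1), the conditional eighth moment of $h_{\hat u}(m_i)/\delta$ is then $O(n^{-4})$. Summing over $i$ gives $\|\alpha\|_8=O_P(n^{-3/8})$.

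The same bound holds for $e$. Interpolation gives
$$\|\alpha-e\|_4\le\|\alpha-e\|_2^{1/3}\|\alpha-e\|_8^{2/3}=o_P(n^{-1/4}).$$
By (12), $\|f^{(i)}\|_4\le\|\alpha-e\|_4+\|\alpha\|_8=o_P(n^{-1/4})$. □

### C.3 Proof of Theorem 8

**Part (a).** Put $\delta'=\delta/\sqrt{1+\eta}$, so that $\delta'\ge\sqrt{1+\eta}\,\delta_*$. By Lemma 10, w.h.p. every $\|v_i\|$ is at most $\delta'^{-1/2}$. Lemmas 3 and 4(a) give
$$1-\Pi\le o(1)+n(1+\delta')^{-k/2}\le o(1)+2q(1+\delta')^{1-k/2}.$$
If $\kappa=0$, then $\delta_*^{k/2-1}=q$, so the last term is at most $2(1+\eta)^{-(k-2)/4}$. If $0<\kappa<\infty$, it is at most a negative power of $q$, since $\delta_*\ge\delta_1$. If $\kappa=\infty$, it tends to zero because $k\delta_*\gg\log q$.

**Part (b).** Put $t=((1-\eta/2)\delta_*)^{-1/2}$. Then $\delta^{-1/2}=(1+\beta+o(1))t$ for a constant $\beta>0$. By Lemma 4(a),
$$n\Psi(t)\ge cnk^{-1/2}\big(1+(1-\eta/2)\delta_*\big)^{-k/2}\to\infty.$$
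Indeed, for $\kappa=0$ the bound is at least $ck^{-1/2}(1-\eta/3)^{-k/2}$. For $0<\kappa<\kappa_*$ we have $\delta_*=\delta_1$, and the bound is at least a positive power of $q$.

Choose $\tau<1$ larger than $\limsup(1+t^{-2})^{-1}$. We claim that $P(\rho\le\tau\mid m\in\mathcal C(tw))\to1$ for unit $w$. Membership in the cone depends only on the direction of $(x,y^\top w)\in R^{k+1}$. The squared length of this vector is independent of its direction and equals $(1+o_P(1))k/q$. On the cone, $r$ is at most $(1+t^{-2})^{-1}$ times this squared length. This proves the claim.

Let $N'=\#\{i\in T:m_i\in\mathcal C(tw_i)\}$. Condition on all $r_j,\theta_j$, and on $\omega_j$ for $j\notin T$. This fixes $T$ and the $w_i$, and leaves the $\omega_i$ with $i\in T$ independent and uniform. The indicators in $N'$ are conditionally independent, and the probability of the $i$th depends only on $r_i$. Since the $r_i$ are i.i.d., $N'$ is binomial. By the claim its mean is $(1-o(1))n\Psi(t)$, so w.h.p. $N'\ge n\Psi(t)/2$.

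Fix $\xi\in(0,\beta/2)$. The event $\|v_i-(1+\beta)tw_i\|\le\xi t$ is independent of $(r_i,\omega_i)$, and by Lemma 10 it holds w.h.p. for all $i$. By Lemma 4(c), the expected number of $i$ for which it holds and $m_i\in\mathcal C(tw_i)\setminus\mathcal C(v_i)$ is at most $(2\xi/\beta)n\Psi(t)$.

Lemma 3 and Markov's inequality now give $\Pi\le4\xi/\beta+o(1)$. Let $\xi\to0$. The closeness of $\alpha$ to the constant vector is part of Lemma 10.

**Part (c).** Here $\delta\sim(1-\eta)\Delta$ is bounded, and constants may depend on $\eta$. Let $L=\{j:\rho_j>1+\delta\}$, and let $U$ be its complement.

*Step 1: the coordinates in $L$ determine the rest.* Since $\mathcal I(t)/t^2$ is decreasing, (T1) gives $\mathbb E|L|\le n^{1-(1-\eta)^2+o(1)}$. For small $\eta$, w.h.p.
$$|L|\le n^{3\eta}\le\min(q/k,\ n^{1/4}).$$
By (8), w.h.p. the leading eigenvalue of $H$ satisfies $\lambda\ge\max_i\rho_i\ge1+(1+\eta/2)\delta$.

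On the other hand, $\lambda_1(H_{UU})\le1+\delta+o_P(\delta)$. To see this, write $D_{UU}+\boldsymbol\rho_U\boldsymbol\rho_U^\top/q$ in blocks along $\hat e=\boldsymbol\rho_U/\|\boldsymbol\rho_U\|$ and its orthogonal complement. We have $\|(D_{UU}-I)\hat e\|=O_P(k^{-1/2})=o_P(\delta)$. So both diagonal blocks are at most $1+\delta+o_P(\delta)$, and the off-diagonal block is $o_P(\delta)$. Lemma 9 accounts for $\Xi$.

Let $\alpha$ now be any leading eigenvector, with either orientation. Since $(\lambda-H_{UU})\alpha_U=H_{UL}\alpha_L$, we have $\alpha_L\ne0$. Rescale so that $\|\alpha_L\|=1$. Then

$$\|\alpha_U\|\le C\|H_{UL}\|/\delta. \tag{14}$$

*Step 2: the size of $H_{UL}$.* Condition on $L$ and its features. We may assume the bound on $|L|$, together with $\|H_{LL}\|\le C$ and $\|(\Xi_2)_{LL}\|\le1/4$, since these hold w.h.p. The other features are i.i.d., with the uniform law conditioned on an event of probability $1-o(1)$.

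Put $s=(kq)^{-1/2}$. By (10) and $|L|\le q/k$, every unit $u\in R^L$ satisfies $\mathbb E_mh_u(m)^2\le Cs^2$. So the rows of $H_{UL}$ are i.i.d. with second moment matrix at most $Cs^2I$. By (T1), their norms have fourth moment at most $C|L|^2s^4$. Their empirical second moment matrix therefore has mean square Frobenius error at most $C|L|^2s^4/n=o(s^4)$. With (14), w.h.p.

$$\|H_{UL}\|\le Cs\sqrt n,\qquad \|\alpha_U\|\le Cs\sqrt n/\delta. \tag{15}$$

*Step 3: every combination of these columns has many negative entries.* Fix $K>0$ and a unit $u\in R^L$. Writing $\sum_lu_l\phi_l=(B,W)$, we have
$$h_u(m)=\frac qk\,x^\top Bx+\frac qk\,y^\top Wx.$$
For uniform $m$ the two terms are orthogonal, so the first has second moment at most $Cs^2$.

By (11), $\|W\|_F^2\ge k/(2q)$. The variable $\|Wx\|^2$ has mean $\|W\|_F^2/q$, and its second moment is at most three times its squared mean. By the Paley-Zygmund inequality, $\frac qk\|Wx\|\ge1/(2\sqrt k)$ with probability at least $1/12$. With probability at least $1/24$, it is also true that $r\le1/2$ and that the first term is at most $C's$.

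Given such an $x$, the second term has the law of a coordinate of $\sqrt p\,\omega$ times a number at least $s/3$. That coordinate is asymptotically standard normal. Hence $P(h_u(m)\le-Ks)\ge c(K)>0$ for large $q$, uniformly in $u$.

Conditioning on $\rho\le1+\delta$ changes this probability by $o(1)$. As $u$ varies, the events are half-spaces for a row of $H_{UL}$, so their VC dimension is at most $|L|+1=o(n)$. By (T4), w.h.p.

$$\#\{j\in U:(H_{UL}u)_j\le-Ks\}\ge c(K)\,n/2\quad\text{for every unit }u\in R^L. \tag{16}$$

*Step 4: the signs.* For $j\in U$ the eigenvalue equation reads
$$(\lambda-\rho_j)\alpha_j=(H_{UL}\alpha_L)_j+\frac{\rho_j}q\,\boldsymbol\rho_U^\top\alpha_U+(\Xi_{UU}\alpha_U)_j,$$
and $\lambda-\rho_j>0$. By (15), the middle term on the right is w.h.p. at most $K_0s$ in absolute value, for a constant $K_0$. By (15) and Lemma 9, $\|\Xi_{UU}\alpha_U\|=o_P(s\sqrt n)$, so the last term exceeds $s$ for only $o_P(n)$ indices.

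Apply (16) with $u=\alpha_L$ and $K=K_0+2$. It follows that w.h.p. at least $c(K)n/3$ entries of $\alpha$ are negative. All the estimates hold for every leading eigenvector at once, so they apply to $-\alpha$ as well. This proves (c).

Parts (a), (b) and (c) place $n_0/(q\delta_*)$ between $1-\eta-o(1)$ and $1+\eta+o(1)$ for every small $\eta$. Hence $n_0\sim q\delta_*$. □
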